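# Zigzag Bridge Estimators of Integrated Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct integrated variance estimators from the $2k$ dominant turning points of the log-price bridge in each time step. The case $k=1$ is that of the bridge high and low. There, Saichev and Sornette reached a comparative efficiency, normalized by the number of prices used, of $1.975$ at zero drift and $1.887$ for arbitrary drift. Our estimators are elementary and exactly unbiased for every drift. Their efficiency is $2.268$ for $k=2$ and $2.478$ for $k=3$, and it tends to $3$. We prove that $3$ is the best possible limit for these prices, and we identify the strictly larger optimal limit when occurrence times are also recorded. For $k=1$, a closed-form estimator using both occurrence times lowers the variance from $0.1710$ to $0.1659$. We also extend the limit $3$ to arbitrary stochastic volatility, and bound the precision attainable from the whole path at a given sensitivity to noise.

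## 1 Introduction

The integrated variance of a log-price is usually estimated from a few prices kept in each of $n$ time steps. Saichev and Sornette (2011), hereafter S&S, compare such estimators through their comparative efficiency $\mathcal R$. This is the factor by which the standard deviation falls below that of the realized variance computed from the same number of prices.

The estimator of Garman and Klass (1980) has $\mathcal R\simeq1.573$. Open-high-low-close estimators have since been refined (see Meilijson (2011), Li et al. (2024), Bollerslev et al. (2024)), but Meilijson's Cramér–Rao bound limits unbiased estimators based on these data to $\mathcal R\simeq1.68$. The high and low of the bridge are more informative (Saichev et al. (2014)). By adding the time of the later extremum, S&S obtained $\mathcal R\simeq1.887$ for arbitrary drift and $\mathcal R\simeq1.975$ at zero drift. They expected a further gain from using both times, and left that case open.

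Sampling schemes without a fixed time step can be put on the same scale asymptotically. Hitting-time sampling gives $\sqrt3$ (Fukasawa (2010)). Range durations (Andersen et al. (2009)) and truncated variation (Łochowski and Miłoś (2013)) give $\sqrt6\simeq2.449$, if one price is charged per duration or per turning point. This is the largest earlier value known to us. Counts of price reversals have also been used (Petrov et al. (2019)).

Our purpose is to exceed these values and to find the exact limiting efficiency of turning-point data. We extend the bridge high and low to a zigzag with $2k$ vertices. Its prices yield the optimal limit $\mathcal R=3$. Its prices and times yield the optimal limit $\sqrt{2I}>3.02$, where $I$ is a Fisher information defined below. Already for $k=3$, an exactly unbiased estimator exceeds $\sqrt6$. The distribution of the zigzag is only a tool here. We derive it from classical excursion theory and the renewal argument of Neveu and Pitman (1989); see also Schehr and Le Doussal (2010).

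Section 2 defines the zigzag. Section 3 treats estimators based on its prices, and Section 4 adds the occurrence times. Section 5 compares the estimators and discusses stochastic volatility and noise. Section 6 contains closing remarks. Appendix A derives the distribution of the zigzag, Appendix B computes moments for $k=1$, and Appendix C contains the large-$k$ estimates.

## 2 Beyond the bridge high and low

### 2.1 Definitions and estimator efficiency

Let $dX=\mu(t)dt+\sigma(t)dW$ and $D(T)=\int_0^T\sigma^2(t)dt$. Except in Section 5.2, we work in the setting of S&S.

**Assumption 1.** On the $i$-th step, of length $\Delta=T/n$, the coefficients are constants $\mu_i$ and $\sigma_i>0$.

After rescaling time, the increment process on one step is $\sqrt\theta\,(\gamma t+W(t))$, $0\le t\le1$, with $\theta=\sigma_i^2\Delta$. The *canonical* case is $\theta=1$. It has close $C=\gamma+W(1)$ and bridge $Y(t)=W(t)-tW(1)$. The bridge is independent of $C$ and does not involve $\gamma$.

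**Definition 1.** An estimator $\hat d$ is *homogeneous* if multiplying the path by $c>0$ multiplies $\hat d$ by $c^2$. It is then *unbiased* if $\mathrm E[\hat d]=1$ in the canonical case. If it uses $\kappa$ prices per step, counting the close but not the open, its *comparative efficiency* is
$$\mathcal R=\sqrt{\frac{2}{\kappa\,\mathrm{Var}[\hat d]}} .$$
As in S&S, occurrence times do not count in $\kappa$.

Summing an unbiased homogeneous bridge estimator over the $n$ steps gives mean $D(T)$ and variance $\mathrm{Var}[\hat d]\,\Delta^2\sum_i\sigma_i^4$. It therefore suffices to study the canonical case.

### 2.2 Zigzag of the bridge

We identify the times $0$ and $1$, so that $Y$ is defined on a circle.

**Definition 2.** A *leg* is an arc on which $Y$ takes its maximum and minimum at the two ends. Its *height* is the difference of these values. A *retracement* of a rising leg is a difference $Y(s)-Y(s')$, where $s$ precedes $s'$ in the leg. For a falling leg the sign is reversed. A *$k$-zigzag* is a division of the circle into $m=2k$ alternately rising and falling legs, such that the largest retracement $r$ is less than the smallest height $h$.

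Almost surely, the $k$-zigzag exists and is unique (Appendix A.1). The turning points of the $1$-zigzag are the high $H$ and the low $L$. One passes from $k$ to $k+1$ by adding the two ends of the largest retracement.

**Definition 3.** The *price record* consists of the close and the values of the bridge at the $2k$ turning points, in chronological order. The *time record* also contains their occurrence times. For both, $\kappa=2k+1$. We write $v_k^{\rm p}$ and $v_k^{\rm t}$ for the infimum of the variance at $\gamma=0$, over homogeneous functions of the respective record that are unbiased at $\gamma=0$.

Number the legs cyclically, starting from the one of smallest height (the rising one if $k=1$). Let $a_j$ be their heights and $t_j$ their durations. Put
$$V=\sum_{j=1}^m a_j,\qquad x_j=\frac{a_j}{h}-1,\qquad \tau_j=\frac{t_j}{h^2},\qquad Z=\sum_j x_j,\qquad \zeta=\sum_j\tau_j=\frac1{h^2}.$$
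A *reduced leg* is a leg shifted to start at zero, reflected if it is falling, and scaled by $1/h$ in price and $1/h^2$ in time.

### 2.3 Distribution of the legs

Let $\Pi_x$ be the law of a three-dimensional Bessel process started at $0$, stopped at $1+x$, and conditioned to have all retracements less than $1$. Appendix A.2 shows that its duration $\tau$ satisfies
$$\mathrm E\big[e^{-u^2\tau/2}\,\big|\,x\big]=\frac{u}{\sinh u}\,e^{x(1-u\coth u)}. \tag{1}$$
The moments of $\tau$ are thus polynomials in $x$. Its mean and variance are
$$b(x)=\frac{1+2x}{3},\qquad w(x)=\frac{2+8x}{45}. \tag{2}$$

Define a probability $\mathrm Q$ as follows. For $k=1$, let $x_1=x_2=0$. For $k\ge2$, let $x_1=0$ and let $Z$ be gamma distributed with shape $2k-2$ and rate $1$. Given $Z$, the vectors $(x_3,x_5,\dots,x_{m-1})$ and $(x_2,x_4,\dots,x_m)$ are independent, each uniform on the simplex with sum $Z/2$. Given all the $x_j$, the reduced legs are independent with laws $\Pi_{x_j}$.

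**Lemma 2.1.** *The law $\mathrm P$ of the reduced legs of the canonical bridge is given by*
$$\frac{d\mathrm P}{d\mathrm Q}=c_k\sqrt{\frac{\pi\zeta}{2}},\qquad c_k=4^{1-k}\binom{2k-2}{k-1}. \tag{3}$$
*The direction of the first leg is independent of the reduced legs. The position of the time origin, measured from the start of the first leg, is uniform and independent of both.*

The proof is in Appendix A.2. The case $k=1$ is classical (see Biane et al. (2001)).

Since $\int_0^\infty u^{2l}e^{-u^2\zeta/2}du=(2l-1)!!\sqrt{\pi/2}\,\zeta^{-l-1/2}$, every nonnegative function $G$ of the reduced legs satisfies
$$\mathrm E\big[G\,h^{2l+2}\big]=\frac{c_k}{(2l-1)!!}\int_0^\infty u^{2l}\,\mathrm E_{\mathrm Q}\big[Ge^{-u^2\zeta/2}\big]du,\qquad l=0,1,\dots \tag{4}$$

## 3 Zigzag bridge variance estimators

### 3.1 Exact moments

Under $\mathrm Q$, the conditional mean of $\zeta=h^{-2}$ given the $x_j$ is
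$$M=\sum_j b(x_j)=\tfrac23(k+Z).$$
This suggests estimating the variance by a multiple of $Mh^2=\frac23h(V-kh)$. With $q=2k-2$, set
$$J_{l,p}=\int_0^\infty\frac{u^{2+2l-p}}{\sinh^{2-p}u\,\cosh^{q+p}u}\,du,$$
$$\alpha_k=c_k\big(kJ_{0,0}+qJ_{0,1}\big),\qquad \beta_k=c_k\big(k^2J_{1,0}+2kqJ_{1,1}+q(q+1)J_{1,2}\big).$$

**Theorem 3.1.** *For every $k\ge1$ and every drift, the estimator*
$$\hat d_k=\frac{h\,(V-kh)}{\alpha_k} \tag{5}$$
*is unbiased and has variance $\beta_k/\alpha_k^2-1$.*

***Proof.*** The estimator is homogeneous and depends only on the bridge. Multiply (1) over the $m=q+2$ legs and integrate over $Z$. For $p=0,1,2$ this gives
$$\mathrm E_{\mathrm Q}\big[Z^pe^{-u^2\zeta/2}\big]=q(q+1)\cdots(q+p-1)\Big(\frac u{\sinh u}\Big)^{q+2}\Big(\frac{\tanh u}{u}\Big)^{q+p}.$$
Now $h(V-kh)=h^2(k+Z)$. By (4) with $l=0$ and $l=1$, its first two moments are $\alpha_k$ and $\beta_k$. ∎

The identity $\cosh^2u-\sinh^2u=1$ and integration by parts reduce the $J_{l,p}$ to standard integrals. The results for $k=2,3$ are:

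| $k$ | $J_{0,0}$ | $J_{0,1}$ | $J_{1,0}$ | $J_{1,1}$ | $J_{1,2}$ |
|---|---|---|---|---|---|
| 2 | $\frac{\pi^2}{12}$ | $\frac{\pi^2}8-\frac12$ | $\frac{\pi^4}{240}$ | $\frac{\pi^4}{64}-\frac{\pi^2}8$ | $\frac{\pi^2}{18}-\frac13$ |
| 3 | $\frac{\pi^2}{36}+\frac13$ | $\frac{\pi^2}8-\frac23$ | $\frac{\pi^2}6-\frac{11\pi^4}{720}$ | $\frac{\pi^4}{64}-\frac{\pi^2}6+\frac14$ | $\frac{2\pi^2}{45}-\frac13$ |

**Example 1.** For $k=1$, (5) is the bridge Parkinson estimator of S&S. For $k=2$, $h$ is the largest retracement of the two arcs joining the high and the low, and $V=2(H-L)+2h$. Hence
$$\hat d_2=\frac{48\,(H-L)\,h}{5\pi^2-12},\qquad \mathrm{Var}[\hat d_2]=\frac{12(17\pi^4-80\pi^2-240)}{5(5\pi^2-12)^2}-1\simeq0.07775 .$$
With $\kappa=5$, this gives $\mathcal R\simeq2.268$.

**Example 2.** For $k=3$,
$$\alpha_3=\frac{7\pi^2-20}{32},\qquad \beta_3=\frac{171\pi^4-1160\pi^2-480}{1920},\qquad \mathrm{Var}[\hat d_3]\simeq0.04655 .$$
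With $\kappa=7$, this gives $\mathcal R\simeq2.478>\sqrt6$.

### 3.2 Optimal efficiency of the price record

**Theorem 3.2.** *As $k\to\infty$,*
$$2k\,\mathrm{Var}[\hat d_k]\to\frac29,\qquad 2k\,v_k^{\rm p}\to\frac29 .$$
*Thus the efficiency of $\hat d_k$ tends to $3$. No sequence of unbiased homogeneous estimators based on the price record has a larger upper limit, even if the drift is known to be zero.*

***Proof.*** Apply Lemma C.1(c) to $F=M/\zeta$ and $G=(M-\zeta)/\sqrt m$. Its hypotheses follow from parts (a) and (b), and
$$\mathrm E_{\mathrm Q}[G^2]=\frac1m\sum_j\mathrm E_{\mathrm Q}[w(x_j)]\to\int_0^\infty w(x)e^{-x}dx=\frac29 .$$
This proves the first limit.

For the lower bound we use the standard two-point Hellinger argument (see Ibragimov and Has'minskii (1981)). Let $\hat d$ be unbiased and homogeneous, with variance $v$. Let $p_\theta$ and $p_1$ be the densities of the record at $\theta$ and at $1$, relative to a common measure. Put $\mathcal H^2=\int(\sqrt{p_\theta}-\sqrt{p_1})^2$. Applying the Schwarz inequality to $\theta-1=\int(\hat d-1)(p_\theta-p_1)$ gives
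$$(\theta-1)^2\le2\mathcal H^2\big[(1+\theta^2)v+(\theta-1)^2\big]. \tag{6}$$
Take $\theta=e^{\varepsilon/\sqrt m}$. By Lemma C.3, $\limsup\mathcal H^2\le\frac92\cdot\frac{\varepsilon^2}4$. Multiplying (6) by $m$, we obtain $\liminf mv_k^{\rm p}\ge\frac29-\frac{\varepsilon^2}2$. It remains to let $\varepsilon\to0$. ∎

## 4 Time-zigzag bridge estimators

### 4.1 High and low with both occurrence times

Let $k=1$ and $U=|t_{\rm high}-t_{\rm low}|$. This is the case left open in Section 5.4 of S&S. The joint distribution of the two times has since been found by Mori et al. (2019). We need only some joint moments of $U$ and $H-L$. Put
$$\alpha=\frac{\pi^2}3-\frac{2\pi^4}{135},\qquad \beta=\frac{494\pi^4}{4725}-\frac{536\pi^6}{59535}+\frac{8\pi^8}{30375},\qquad v=\frac{\beta}{\alpha^2}-1\simeq0.18095 .$$

**Theorem 4.1.** *For every drift, the estimator*
$$\hat d_{\rm tt}=\frac{(H-L)^2\,\big[1+(2U-1)^2\big]}{\alpha}$$
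*is unbiased and has variance $v$. At zero drift, the estimator*
$$\hat d_{\text{tt-x}}=\frac{2\hat d_{\rm tt}+vC^2}{2+v}$$
*is unbiased and has variance $2v/(2+v)\simeq0.16593$.*

***Proof.*** Appendix B shows that the numerator of $\hat d_{\rm tt}$ has first two moments $\alpha$ and $\beta$. At zero drift, $C^2$ has mean $1$ and variance $2$, and it is independent of the bridge. The second variance is therefore $(4v+2v^2)/(2+v)^2$. ∎

**Remark 1.** With only the later of the two times, the minimal variances evaluated by S&S are $0.1873$ without the close and $0.1710$ with it. Theorem 4.1 improves both at the same $\kappa=3$. We do not claim that these two closed forms are optimal for $k=1$.

### 4.2 Optimal efficiency of the time record

Let $f_x$ be the density with Laplace transform (1). Define
$$S(x,\tau)=-1-\tau\frac{f_x'(\tau)}{f_x(\tau)},\qquad I(x)=\int_0^\infty S^2f_x\,d\tau,\qquad I=\int_0^\infty I(x)e^{-x}dx .$$
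In this subsection, expectations of functions of $(x,\tau)$ refer to the density $e^{-x}f_x(\tau)$.

**Theorem 4.2.** *One has $4.58<I<\infty$ and*
$$\lim_{k\to\infty}2k\,v_k^{\rm t}=\frac1I .$$
*The optimal limiting efficiency of the time record is therefore $\sqrt{2I}>3.02$. It is attained by estimators that are exactly unbiased for every drift.*

***Proof.*** By Lemma C.2, $I$ is finite, $\mathrm E[S|x]=0$ and $\mathrm E[\tau S|x]=b(x)$. The Schwarz inequality gives $I(x)\ge b^2(x)/w(x)$. Hence
$$I\ge\frac{35}8+\frac58\int_0^\infty\frac{e^{-x}}{1+4x}\,dx\simeq4.5845 .$$
The bound $\liminf mv_k^{\rm t}\ge1/I$ follows from (6) and Lemma C.3, exactly as in Theorem 3.2.

To attain it, we apply a one-step correction to (5). Take a smooth function $g_0$ with compact support in $(0,\infty)^2$ and with $\mathrm E[\tau\partial_\tau g_0]=1$. Put $g=g_0-\mathrm E[g_0|x]$ and
$$F=Mh^2\Big(1-\frac1m\sum_{j=1}^m g(x_j,Mt_j)\Big).$$
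This is a homogeneous function of the time record, and it depends only on the bridge.

Let $\xi=\log(M/\zeta)$, so that $Mh^2=e^\xi$ and $Mt_j=\tau_je^\xi$. Let $G=-m^{-1/2}\sum_jg(x_j,\tau_j)$. Under $\mathrm Q$, the terms of $G$ are bounded, conditionally independent and conditionally centered. Thus $G$ is bounded in every $L^p$, and $\mathrm E_{\mathrm Q}[G^2]\to\mathrm E[g^2]$ by Lemma C.1(a). By Lemma C.1(b), $\sqrt m\,\xi$ and $\sqrt m\,(e^\xi-1)$ are also bounded in every $L^p$.

The functions $g$, $\tau\partial_\tau g$ and $(\tau\partial_\tau)^2g$ are bounded. Taylor's formula in $\xi$ therefore shows that $\sqrt m(F-1)$ is bounded in every $L^p$, and that
$$\sqrt m\,(F-1)=G+\sqrt m\,\xi\,\Big(1-\frac1m\sum_j(\tau\partial_\tau g)(x_j,\tau_j)\Big)+o_{\mathrm Q}(1).$$
The last bracket tends to zero in probability, by conditional independence and Lemma C.1(a). Lemma C.1(c) now yields $m\,\mathrm{Var}[F/\mathrm EF]\to\mathrm E[g^2]$.

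Finally, smooth compactly supported functions $g_0$ approximate $S/I$ in $L^2$. Along such an approximation, $\mathrm E[\tau\partial_\tau g_0]=\mathrm E[g_0S]\to1$ by Lemma C.2. After normalization, we thus have $\mathrm E[g^2]\to1/I$. A diagonal choice of $g_0$ as $k\to\infty$ completes the proof. ∎

## 5 Comparisons and comments

### 5.1 Comparative efficiencies

The first three rows below are quoted from S&S.

| Estimator | $\kappa$ | Variance | $\mathcal R$ | Unbiased for all drifts |
|---|---|---|---|---|
| Garman–Klass | 3 | 0.2693 | 1.573 | no |
| S&S, time-high-low | 3 | 0.1873 | 1.887 | yes |
| S&S, time-high-low-close | 3 | 0.1710 | 1.975 | no |
| $\hat d_{\rm tt}$ | 3 | 0.1809 | 1.919 | yes |
| $\hat d_{\text{tt-x}}$ | 3 | 0.1659 | 2.004 | no |
| $\hat d_2$ | 5 | 0.0778 | 2.268 | yes |
| $\hat d_3$ | 7 | 0.0465 | 2.478 | yes |
| $\hat d_k$, $k\to\infty$ | $2k+1$ | $\sim1/(9k)$ | $\to3$ | yes |
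| Time-zigzag, $k\to\infty$ | $2k+1$ | $\sim1/(2Ik)$ | $\to\sqrt{2I}$ | yes |

### 5.2 Arbitrary stochastic volatility

The relative variance of a sum over time steps contains the factor $n\sum\sigma_i^4/(\sum\sigma_i^2)^2$, which exceeds one unless the volatility is constant. A fixed-threshold version of (5) removes both this factor and Assumption 1.

Following Neveu and Pitman (1989), call $t$ an *$\eta$-maximum* if, on each side of $t$, the path falls by $\eta$ before exceeding its value at $t$. Define $\eta$-minima symmetrically. Let $a_1,\dots,a_N$ be the heights of the legs between consecutive $\eta$-extrema of $X$ on $[0,T]$, and put
$$\hat D_\eta=\frac\eta3\sum_{j=1}^N(2a_j-\eta).$$

**Theorem 5.1.** *Let $\mu$ and $\sigma>0$ be progressively measurable, with $D(T)$ and $\int_0^T(\mu/\sigma)^2dt$ almost surely finite. Then, as $\eta\to0$,*
$$\sqrt N\,\Big(\frac{\hat D_\eta}{D(T)}-1\Big)\ \Rightarrow\ \mathcal N\Big(0,\frac29\Big).$$

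***Proof.*** First let $\mu=0$. Then $X(t)=X(0)+B(D(t))$ for a Wiener process $B$, possibly on an enlarged space. Start at the maximum preceding the first fall of $B$ by $\eta$. By Appendix A.2, the subsequent legs have heights $\eta(1+x_j)$ and durations $\eta^2\tau_j$, where the pairs $(x_j,\tau_j)$ are independent with density $e^{-x}f_x(\tau)$.

These variables have exponential tails, as does the rescaled initial piece. The bounded number of pieces at the two ends of $[0,D(T)]$ therefore contribute $O_{\mathrm P}(\eta^2|\log\eta|)$. Since $\mathrm E[\tau_j]=1$, we obtain $\eta^2N\to D(T)$ in probability and
$$\frac{\hat D_\eta-D(T)}{\eta}=\eta\sum_{j\le N}\big(b(x_j)-\tau_j\big)+o_{\mathrm P}(1). \tag{7}$$

Consider the two-dimensional process
$$s\mapsto\eta\sum_{j\le s/\eta^2}\big((-1)^j(1+x_j),\ b(x_j)-\tau_j\big).$$
Its coordinates are uncorrelated. By Donsker's theorem, it converges to two independent Wiener processes with variances $1$ and $2/9$. Its first coordinate converges to $B$ itself, locally uniformly in probability. Its second coordinate is a functional of $B$. Hence the second coordinate converges stably to $\sqrt{2/9}\,B'$, where $B'$ is a Wiener process independent of the original space. Thus (7) converges stably to $\sqrt{2/9}\,B'(D(T))$, which gives the claim.

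For general $\mu$, switch off the drift when $\int_0^t(\mu/\sigma)^2ds$ reaches a level $K$. By Girsanov's theorem, the resulting process has no drift under an equivalent measure, and such a change of measure preserves stable convergence. This process coincides with $X$ with probability tending to one as $K\to\infty$. ∎

### 5.3 A limit for general variance estimators

We have charged for all $2k$ turning points, because counting only the prices in the final formula can be misleading. For instance, $h^2/\mathrm E[h^2]$ involves two turning points, yet its variance tends to zero by Lemma C.1. S&S introduced $\kappa$ in order to compare estimators at a similar exposure to microstructure noise. This exposure can also be measured directly.

**Definition 4.** Let $F$ be a measurable homogeneous functional on $C[0,1]$, with $|F(f)|\le\mathrm{const}\cdot\|f\|_\infty^2$ and $\mathrm E[F(W)]=1$. Its *noise sensitivity* is
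$$\Lambda(F)=\limsup_{\varepsilon\downarrow0}\ \frac1\varepsilon\sup_{\|e\|_\infty\le\varepsilon}\big|\mathrm E[F(W+e)]-1\big|,$$
where the continuous process $e$ may depend on $W$.

**Theorem 5.2.** *Every such $F$ with finite sensitivity satisfies*
$$\Lambda(F)\sqrt{\mathrm{Var}[F(W)]}\ \ge\ \frac2\pi .$$
*For the zigzag estimators $V^2/\mathrm E[V^2]$, the upper limit of this product as $k\to\infty$ is at most $2/\sqrt3$.*

***Proof.*** We use the pursuit process of Lifshits and Setterqvist (2015). For $\omega>0$, let
$$de=dW-\omega\tan(\omega e)\,dt,\qquad e(0)=0 .$$
Itô's formula gives
$$d\big[-\log\cos(\omega e)\big]=\omega\tan(\omega e)\,dW+\tfrac12\omega^2\big(1-\tan^2(\omega e)\big)dt .$$
By localization, $|e|$ never reaches $\pi/(2\omega)$, and the adapted process $z=W-e$ satisfies $\mathrm E\int_0^1\dot z^2dt\le\omega^2$.

The variational formula of Boué and Dupuis (1998) implies that, for bounded measurable $G$,
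$$\mathrm E[G(W+\varepsilon z)]\le\log\mathrm E\big[e^{G(W)}\big]+\tfrac12\varepsilon^2\,\mathrm E\!\int_0^1\dot z^2dt .$$
Fix $c>0$. For small $\varepsilon$, the growth condition allows us to take $G=\varepsilon cF$, by truncation. This yields
$$\mathrm E[F(W+\varepsilon z)]\le1+\varepsilon\Big(\frac c2\mathrm{Var}[F]+\frac{\omega^2}{2c}\Big)+o(\varepsilon).$$
On the other hand, $W+\varepsilon z=(1+\varepsilon)W-\varepsilon e$. By homogeneity,
$$\mathrm E[F(W+\varepsilon z)]\ge(1+\varepsilon)^2\Big(1-\frac{\varepsilon\pi\Lambda}{2\omega}+o(\varepsilon)\Big).$$
Comparing first-order terms and minimizing over $c$ gives $2\le\omega\sqrt{\mathrm{Var}[F]}+\pi\Lambda/(2\omega)$. Minimizing over $\omega$ proves the lower bound.

Formula (A.1) extends $V$ to a seminorm on all continuous paths, evaluated on their bridges. Since $|\sum_j(-1)^js_j|\le1$ in that formula, $V(e)\le(2m+4)\|e\|_\infty$. The sensitivity of $V^2/\mathrm E[V^2]$ is therefore at most $2(2m+4)/\sqrt{\mathrm E[V^2]}$.

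Now apply Lemma C.1(c) with
$$F=\frac{V^2}{4m}=\frac{(m+Z)^2}{4m\zeta},\qquad G=\frac{(Z-m+2)/3+M-\zeta}{\sqrt m}.$$
Here $\mathrm E_{\mathrm Q}[G^2]\to\frac19+\frac29$. Hence $\mathrm E[V^2]\sim4m$, the variance of the estimator is asymptotic to $1/(3m)$, and its sensitivity is at most $(2+o(1))\sqrt m$. ∎

## 6 Conclusion

Recording further turning points of the bridge raises the efficiency per price from $1.975$ to the limit $3$, with no bias from the drift. Recording their times raises it to $\sqrt{2I}$. Both limits are optimal for their records. Under the noise criterion of Section 5.3, zigzag prices come asymptotically within a factor $\pi/\sqrt3$ of any estimator covered by Definition 4. We have not determined the optimal constant for that criterion, which lies between $2/\pi$ and $2/\sqrt3$.

## A Basic properties of the zigzag

### A.1 Existence, uniqueness and total variation

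The extrema of $Y$ over finitely many disjoint closed rational subintervals of $(0,1)$ have a joint density. Almost surely, therefore, distinct local extrema have distinct values, and distinct maximum–minimum pairs have distinct differences. Moreover, $Y$ is monotone on no interval, and the origin is not a local extremum.

The high and the low give a $1$-zigzag. Given a $k$-zigzag, suppose its largest retracement $r>0$ runs from $s$ to $s'$, say in a rising leg. Then $Y(s)$ is the maximum of that leg before $s'$, and $Y(s')$ is its minimum after $s$. Cutting at $s$ and $s'$ produces three legs, the smallest of height $r$. All remaining retracements are at most $r$, and the previous paragraph excludes equality. This gives a $(k+1)$-zigzag.

For $r<\eta\le h$, the turning points of a zigzag are exactly the $\eta$-extrema. They are $\eta$-extrema because all heights are at least $\eta$. Conversely, from an interior local maximum of a rising leg, the path reaches the higher end of the leg before falling by $\eta$. The other cases are symmetric. The sets of $\eta$-extrema are nested in $\eta$, so two zigzags with the same number of legs coincide.

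We also have
$$V=\max_{0\le s_1\le\dots\le s_m\le1}2\Big|\sum_{j=1}^m(-1)^jY(s_j)\Big| . \tag{A.1}$$
The turning points attain the value $V$. For the reverse inequality we use the construction familiar from truncated variation. On a rising leg starting at level $\ell$, let $g$ be the larger of $\ell+h/2$ and the running maximum minus $h/2$. Define $g$ symmetrically on falling legs. Then $g$ is continuous on the circle, has total variation $V-mh$, and satisfies $|Y-g|\le h/2$. Each expression in (A.1) is thus at most $(V-mh)+mh$.

### A.2 Proof of Lemma 2.1

We use three classical facts. "Bessel" always means three-dimensional Bessel.

1. Rotating the bridge to start at its low, and subtracting $L$, gives a standard Brownian excursion. The time of the low is uniform and independent of this excursion (Vervaat (1979), Biane (1986)).
2. Let $\mathbf n$ be Itô's measure of positive excursions, normalized by $\mathbf n(\max\ge\eta)=1/\eta$. It is the mixture of rescaled standard excursions with lifetime measure $(2\pi s^3)^{-1/2}ds$. Conditioned to reach $\eta$, an excursion is a Bessel process until that time, and then a Wiener process killed at zero. The excursions of a Wiener process below its maximum, indexed by the level of the maximum, form a Poisson process with intensity $\mathbf n$ (Revuz and Yor (1999), Chapter XII).
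3. The time $t$ at which a Bessel process from $0$ reaches $\eta$ satisfies $\mathrm E[e^{-u^2t/2}]=u\eta/\sinh(u\eta)$. For the passage of a Wiener process to $y>0$, the same expectation, restricted to paths with no retracement of size $\eta$, is $e^{-yu\coth(u\eta)}$ (Taylor (1975)).

*Fixed threshold.* Let $\nu_a$ be $1/a$ times the law of a Bessel process from $0$ stopped at $a$. Let $\Xi$ be a Bessel process until it reaches $\eta$, and a Wiener process afterwards.

Between the levels $\eta$ and $a\ge\eta$, the Bessel law has density $a/\eta$ relative to the Wiener law on paths avoiding zero. Hence the law of $\Xi$ stopped at $a$, restricted to $\{r<\eta\}$, is
$$\eta\,\mathbf 1_{\{r<\eta\}}\,\nu_a . \tag{A.2}$$
End the first leg at the maximum preceding the first retracement of size $\eta$. By fact 2, such retracements occur at rate $1/\eta$ per unit of height above $\eta$. The first leg therefore has law $\mathbf 1_{\{r<\eta\le a\}}\nu_a\,da$. By fact 2 and the strong Markov property, the reflected remainder is an independent copy of $\Xi$. Successive legs are thus independent and identically distributed.

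Fact 3 gives
$$\int\mathbf 1_{\{r<\eta\}}e^{-u^2t/2}\,d\nu_a=\frac{u}{\sinh(u\eta)}\,e^{-(a-\eta)u\coth(u\eta)} .$$
Consequently, after Brownian scaling by $\eta$, the measure $\mathbf 1_{\{r<\eta\}}\nu_{\eta(1+x)}$ becomes $\eta^{-1}e^{-x}\Pi_x$, and (1) holds.

*Removing the threshold.* Kill $\Xi$ at zero and multiply its law by $1/\eta$. By fact 2, this gives $\mathbf n$ on $\{\max\ge\eta\}$. The killed path has $m$ legs exactly when its $k$-zigzag satisfies $r<\eta\le h$. Its last leg is stopped at depth $a_m=a_1-a_2+\dots+a_{m-1}$ and contributes the factor (A.2). On this event, the legs therefore have the measure
$$\nu_{a_1}\otimes\dots\otimes\nu_{a_m}\ da_1\cdots da_{m-1}, \tag{A.3}$$
restricted to heights whose alternating partial sums are positive before the $m$-th. Expression (A.3) does not involve $\eta$. Taking the union over rational $\eta$, we see that (A.3), restricted to $\{r<h\}$, is the law of the $k$-zigzag under $\mathbf n$.

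*Scaling.* Let $k\ge2$. Almost every cyclic sequence of heights has exactly one lowest trough and one smallest leg. Renumbering from the smallest leg preserves Lebesgue measure and removes the positivity restriction. It leaves two possible directions for the first leg, with equal weights. For $k=1$ no renumbering is needed.

We have $da_1\cdots da_{m-1}=h^{m-2}dh\,dx_2\cdots dx_{m-1}$. In reduced variables, (A.3) thus becomes
$$h^{-2}dh\ e^{-Z}dx_2\cdots dx_{m-1}\ \Pi_{x_1}\otimes\dots\otimes\Pi_{x_m}.$$
The mass of the $x$-measure is $1$ for $k=1$. For $k\ge2$, counting both directions, it is
$$2\int_0^\infty\frac{z^{k-2}}{(k-2)!}\,\frac{z^{k-1}}{(k-1)!}\,e^{-2z}dz=c_k,\qquad z=Z/2 .$$
The measure is therefore $c_kh^{-2}dh\,d\mathrm Q$. In terms of the lifetime $s=h^2\zeta$,
$$h^{-2}dh=\sqrt{\pi\zeta/2}\ (2\pi s^3)^{-1/2}ds .$$
Reduced legs are invariant under Brownian scaling, so fact 2 gives (3) for the standard excursion. Fact 1 transfers it to the bridge and gives the uniform position of the origin. ∎

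## B Joint moments of the range and the time between extrema

For $k=1$ we have $h=H-L$ and $\Omega:=(2U-1)^2=h^4(\tau_1-\tau_2)^2$. Under $\mathrm Q$, the durations $\tau_1,\tau_2$ are independent, each with transform $u/\sinh u$.

Write $c=\coth u$ and $s=\sinh^{-2}u$. After tilting by $e^{-u^2\tau/2}$, the second and fourth cumulants of $\tau$ are $K_2/u^4$ and $K_4/u^8$. Applying $u^{-1}d/du$ repeatedly to $\log(u/\sinh u)$ gives
$$K_2=-2+uc+u^2s,\qquad K_4=-48+15uc+15u^2s+12u^3cs+u^4(6s^2+4s).$$
The tilted second and fourth moments of $\tau_1-\tau_2$ are $2K_2/u^4$ and $K/u^8$, where
$$K=2K_4+12K_2^2=-48+12u^2-18uc-6u^2s+8u^4s+48u^3cs+24u^4s^2 .$$

Let $A_p=\int_0^\infty u^ps\,du$. Expanding $s=4\sum_{l\ge1}le^{-2lu}$ gives
$$A_2=\frac{\pi^2}6,\qquad A_4=\frac{\pi^4}{30},\qquad A_6=\frac{\pi^6}{42},\qquad A_8=\frac{\pi^8}{30}.$$
By (4), $\mathrm E[h^2]=A_2$ and $\mathrm E[h^4]=A_4$. For the other moments, apply (4) with $l=2,3,5$ and integrate by parts, using
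$$cs^j=-\frac{(s^j)'}{2j},\qquad 6s^2=s''-4s,\qquad 20s^3=(s^2)''-16s^2 .$$
All boundary terms vanish, and we find
$$\mathrm E[h^2\Omega]=\frac23\int_0^\infty u^2sK_2\,du=A_2-\frac49A_4,$$
$$\mathrm E[h^4\Omega]=\frac2{15}\int_0^\infty u^4sK_2\,du=\frac{11}{15}A_4-\frac4{45}A_6,$$
$$\mathrm E[h^4\Omega^2]=\frac1{945}\int_0^\infty u^4sK\,du=\frac1{945}\Big(633A_4-\frac{568}3A_6+\frac{112}{15}A_8\Big).$$
Hence $\mathrm E[h^2(1+\Omega)]=\alpha\simeq1.846770$ and $\mathrm E[h^4(1+\Omega)^2]=\beta\simeq4.027693$.

## C Statistics of zigzags with many legs

### C.1 Laws of large numbers

**Lemma C.1.** *Under $\mathrm Q$, the following hold as $k\to\infty$. Here $L^p$ always refers to finite $p$.*

*(a) If $\psi$ is measurable and of polynomial growth, then $m^{-1}\sum_j\psi(x_j)\to\int_0^\infty\psi(x)e^{-x}dx$ in every $L^p$.*

*(b) The variables $\sqrt m(\zeta/M-1)$, $\sqrt m(M/\zeta-1)$ and $(\zeta-M)/\sqrt m$ are bounded in every $L^p$. The variables $\zeta/m$, $m/\zeta$ and $d\mathrm P/d\mathrm Q$ tend to $1$ in every $L^p$.*

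*(c) Suppose that $\sqrt m(F-1)$ and $G$ are bounded in every $L^p$, and that their difference tends to zero in probability. If $\mathrm E_{\mathrm Q}[G]=0$ and $\mathrm E_{\mathrm Q}[G^2]\to v$, then under $\mathrm P$ one has $\mathrm EF\to1$ and $m\,\mathrm{Var}[F/\mathrm EF]\to v$.*

***Proof.*** (a) Put $z=Z/2$, and consider one of the two simplices, with $l\in\{k-1,k\}$ coordinates. Given $z$, one coordinate and two coordinates have the respective densities
$$\frac{l-1}z\Big(1-\frac xz\Big)_+^{l-2},\qquad\frac{(l-1)(l-2)}{z^2}\Big(1-\frac{x+x'}z\Big)_+^{l-3}.$$
Since $z/l\to1$ in probability, Scheffé's lemma shows that each pair $(x_i,x_j)$ with $2\le i<j$ converges in total variation to two independent standard exponentials. By exchangeability within each simplex, the convergence is uniform in the pair. Also, $\mathrm E_{\mathrm Q}[x_j^p]\le p!\,\mathrm E_{\mathrm Q}[(z/l)^p]$ is bounded for each integer $p$. This gives convergence in $L^2$ and boundedness in every $L^p$, hence (a).

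(b) Rosenthal's inequality, applied conditionally on the $x_j$, bounds $(\zeta-M)/\sqrt m$ in every $L^p$. We have $M\ge m/3$, and $M/m\to1$ by (a). By (1), each $\tau_j$ has negative moments of all orders, bounded uniformly in $x_j$. Jensen's inequality then bounds $m/\zeta$ in every $L^p$. The assertions follow, since $d\mathrm P/d\mathrm Q=\zeta^{1/2}/\mathrm E_{\mathrm Q}[\zeta^{1/2}]$.

(c) By (b) and Hölder's inequality, the first two moments of $\sqrt m(F-1)$ under $\mathrm P$ differ by $o(1)$ from those of $G$ under $\mathrm Q$. ∎

### C.2 Information in one leg

**Lemma C.2.** *The density $f_x$ is continuously differentiable, and $I(x)\le\mathrm{const}\cdot(1+x)^2$. The identity $\mathrm E[gS|x]=\mathrm E[\tau\partial_\tau g|x]$ holds for smooth compactly supported $g$, and also for $g=1$ and $g=\tau$.*

***Proof.*** Euler's product gives $u/\sinh u=\prod_{l\ge1}\rho_l/(\rho_l+u^2/2)$, with $\rho_l=\pi^2l^2/2$. The other factor in (1) is itself the transform of a nonnegative variable, by fact 3. An exponential variable with rate $\rho_l\le\rho_5$ is the sum of one with rate $\rho_5$ and an independent nonnegative variable. Hence $\tau$ is the sum of a gamma variable $\Gamma$, with shape $5$ and rate $\rho_5$, and an independent remainder.

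It follows that $f_x$ is continuously differentiable and
$$f_x'(\tau)/f_x(\tau)=\mathrm E\big[4/\Gamma-\rho_5\,\big|\,x,\tau\big].$$
Now $\mathrm E[\Gamma^{-4}]<\infty$ and $\mathrm E[\tau^4|x]\le\mathrm{const}\cdot(1+x)^4$. The Schwarz inequality gives the bound on $I(x)$.

The identity follows by integration by parts, since $Sf_x=-(\tau f_x)'$. A smooth cutoff in $\log\tau$ extends it to $g=1$ and $g=\tau$. ∎

### C.3 Information in the whole record

**Lemma C.3.** *Let $\gamma=0$ and $\theta=e^{\varepsilon/\sqrt m}$. Then $\limsup\mathcal H^2\le I\varepsilon^2/4$ for the time record, and $\limsup\mathcal H^2\le\frac92\cdot\frac{\varepsilon^2}4$ for the price record.*

***Proof.*** *Enlarging the record.* Let $j^*$ be the index of the leg containing the origin. Let $y$ be the level of the origin in this reduced leg, and let $\tau',\tau''$ be the reduced times before and after it. At the parameter $\theta$, the time record is a function, not depending on $\theta$, of the direction of the first leg and of
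$$(x_j)_j,\quad j^*,\quad(y,\ \tau'/\theta,\ \tau''/\theta),\quad(\tau_j/\theta)_{j\ne j^*},\quad\sqrt\theta\,C . \tag{C.1}$$
Indeed, the observed value of $h^{-2}$ is the sum of the listed durations. For the price record, the fourth entry can be replaced by $\zeta^*/\theta$, where $\zeta^*=\sum_{j\ne j^*}\tau_j$. Taking functions cannot increase the Hellinger distance, so it suffices to treat these enlarged records. The direction is independent of everything else and can be ignored.

*Passing to independent legs.* By Lemma 2.1, the reduced legs and the reduced position $s\in[0,\zeta]$ of the origin have law $d\mathrm P\,ds/\zeta$. Replace it by the probability $d\mathrm Q\,ds/M$. The $L^1$ distance between the two is
$$\mathrm E_{\mathrm Q}\big|d\mathrm P/d\mathrm Q-\zeta/M\big|,$$
which tends to zero by Lemma C.1(b). The replacement therefore changes $\mathcal H$ by $o(1)$.

Under the new law, the $x_j$ have their $\mathrm Q$-distribution, and $j^*=j$ with conditional probability $b(x_j)/M\le3b(x_j)/m$. In particular, $x_{j^*}$ is bounded in probability. Given the $x_j$ and $j^*$, the triple $(y,\tau',\tau'')$, the other durations and the close are mutually independent. The other durations have densities $f_{x_j}$. Thus $\mathcal H^2$ is at most the expected sum of the conditional squared distances of these components.

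*The close and the marked leg.* The close contributes $o(1)$, because $\theta\to1$. Given $x_{j^*}=x$, the law of $(y,\tau',\tau'')$ is dominated by the corresponding measure for an unconditioned stopped Bessel path, marked at a Lebesgue-distributed time. By the Markov property, that measure has a density. Dilations are continuous in $L^1$, so the squared distance $\chi(x,\theta)\le2$ for this triple tends to zero for each $x$. Its contribution is at most
$$\frac3m\sum_j\mathrm E_{\mathrm Q}\big[b(x_j)\chi(x_j,\theta)\big].$$
This tends to zero, by dominated convergence together with the total variation convergence and moment bounds in the proof of Lemma C.1(a).

*The time record.* Division by $\theta$ shifts $\log\tau_j$ by $-\varepsilon/\sqrt m$. The square root of the density of $\log\tau_j$ has a derivative of squared $L^2$ norm $I(x_j)/4$. Leg $j$ therefore contributes at most $\varepsilon^2I(x_j)/(4m)$. By Lemmas C.1(a) and C.2, the expected sum of these bounds tends to $I\varepsilon^2/4$.

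*The price record.* Let $M^*$ be the conditional mean of $\zeta^*$. By Lemma C.1(a), in probability, $M^*/m\to1$, the conditional variance divided by $m$ tends to $2/9$, and Lyapunov's condition holds. Conditionally, $(\zeta^*-M^*)/\sqrt m$ thus converges to $\mathcal N(0,2/9)$.

Each $\tau_j$ contains an independent exponential summand with rate $\rho_1$. For $m\ge4$, the modulus of the characteristic function at frequency $\lambda$ is therefore at most
$$\Big(1+\frac{\lambda^2}{\rho_1^2m}\Big)^{-(m-1)/2}\le\Big(1+\frac{\lambda^2}{4\rho_1^2}\Big)^{-1}.$$
Fourier inversion and Scheffé's lemma then give convergence in total variation. Likewise, $(\zeta^*/\theta-M^*)/\sqrt m$ converges in total variation to $\mathcal N(-\varepsilon,2/9)$. The conditional squared distance tends in probability to
$$2\big(1-e^{-9\varepsilon^2/16}\big)\le\frac92\cdot\frac{\varepsilon^2}4 .$$
It is bounded by $2$, so its expectation has the same limit. ∎
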